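# Gaussianized Hybrid ISTA: After Random Masking, Any Matrix for Sparse Recovery Works With Any Free-Form Denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid ISTA places a free-form deep neural network (DNN) inside the iterative shrinkage-thresholding algorithm (ISTA) and retains a convergence guarantee. That guarantee concerns sparse signals and does not improve with the network. We prove one that does. We construct a randomized ISTA step that takes measurements through random masks and returns the true signal plus white Gaussian noise, up to a negligible error in total variation. Any denoiser can therefore be used at its benchmark accuracy, with no Lipschitz or architectural assumption. Suppose its mean squared error at noise level $s$ is at most $ds^2$, and the sensing matrix admits stable recovery of $d$-sparse vectors by some decoder. Then polylogarithmically many masks give linear convergence, and their number grows only polylogarithmically with the depth. Sparse signals are still recovered when the network is untrained. Finally, for every matrix, producing such a Gaussian observation takes the same number of masks as estimating individual coordinates, up to a polylogarithmic factor. The main tool is a combination of masks that cancels all short cycles of interference between coordinates.

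## 1 Introduction

A linear inverse problem asks for a signal $x^*\in\mathbb R^N$ given measurements $b=Ax^*+\varepsilon$, where $A\in\mathbb R^{M\times N}$ has far fewer rows than columns. It can be solved only with prior knowledge of the signal. The classical prior is sparsity, and a classical solver is ISTA [2]. Its learned versions [3]–[5] iterate
$$
x^{n+1}=\mathcal S_{\theta^n}\big(x^n+W^T(b-Ax^n)\big),\tag{1}
$$
where $\mathcal S_\theta(t)=\operatorname{sgn}(t)\max(|t|-\theta,0)$ acts entrywise.

Zheng et al. [1] inserted a *free-form* DNN $\mathcal D$, that is, a network of arbitrary architecture, between two such steps:
$$
\begin{aligned}
v^n&=\mathcal S_{\theta_1^n}\big(x^n+W^T(b-Ax^n)\big), & u^n&=\mathcal D(v^n),\\
w^n&=\mathcal S_{\theta_2^n}\big(u^n+W^T(b-Au^n)\big), & x^{n+1}&=\alpha^nv^n+(1-\alpha^n)w^n.
\end{aligned}\tag{2}
$$
For suitable parameters they obtain linear convergence to $k$-sparse signals when $k<(2+1/\mu)/4$, where $\mu$ is the generalized mutual coherence of $A$. Their bound does not depend on $\mathcal D$, so it shows that the network does limited harm. Their experiments on natural images suggest much more: a good network should allow recovery of signals that are not sparse at all.

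We ask whether the measured accuracy of a free-form DNN, with no other hypothesis on it, implies a recovery guarantee. The standard measure of accuracy is the error in removing white Gaussian noise. There are two obstacles.

- The error at the input of the network in Eq. (2) is structured interference. A free-form network may be excellent on Gaussian noise and arbitrary on such inputs. Matching finitely many moments of the noise does not help.
- No fixed matrix with $M<N$ can work for all networks. If $0\ne h\in\ker A$, the projection onto the line through $h$ denoises both $0$ and $h$ very well, but these signals have the same measurements.

The second obstacle forces some randomness into the acquisition. We keep $A$ and modulate the signal with known random masks, as in spread-spectrum and coded-diffraction imaging [20], [21]:
$$
b^l=A(\xi^l\odot x^*)+\varepsilon^l,\qquad l=1,2,\dots\tag{3}
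$$
Here $\odot$ is the entrywise product and the masks $\xi^l\sim\mathcal N(0,I_N)$ are independent. Section 5.3 treats masks with entries $\pm1$. We show that a few masks also remove the first obstacle. Table 1 compares the resulting guarantee with earlier ones.

**Table 1.** Recovery guarantees for iterative methods with learned components.

| Method | Free-form DNN | Guarantee improves with the DNN | Structured $A$ |
|---|:-:|:-:|:-:|
| LISTA-CP, ALISTA [4], [5] | | | ✓ |
| Hybrid ISTA [1] | ✓ | | ✓ |
| Lipschitz plug-and-play [8] | | ✓ | ✓ |
| Denoising-based message passing [10]–[12] | | ✓ | |
| This paper | ✓ | ✓ | ✓ (with masks) |

We make three contributions.

- **An ISTA step with Gaussian output (Theorem 1).** Given an estimate within distance $r$ of $x^*$ and noiseless measurements through $O(\log^2(N/\beta))$ masks, the step returns a vector whose law is within $\beta$ of $\mathcal N(x^*,\tau^2I)$ in total variation. The level $\tau$ is known and is at most $\mu r$.
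- **Linear convergence with any denoiser (Theorem 2).** Suppose the network has mean squared error at most $ds^2$ at noise level $s$. Then polylogarithmically many masks suffice whenever $d=O(\mu^{-2})$. This condition holds for every matrix that admits stable recovery of $d$-sparse vectors by any decoder.
- **A characterization for all matrices (Theorem 3 and Corollary 2).** Up to a factor $O(\log^3(N/\beta))$, the number of masks needed to produce a Gaussian observation equals the number needed to estimate individual coordinates to the same accuracy.

We know of no earlier result that turns the denoising error of an unrestricted network into a recovery guarantee for all matrices used in sparse recovery.

Section 2 reviews earlier work. Section 3 constructs the Gaussianized step, and Section 4 builds the hybrid algorithm from it. Section 5 discusses the scope of the results, and Section 6 concludes. All proofs are in the appendices.

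## 2 Related Work

### 2.1 Unfolding ISTA With Convergence Guarantees

Gregor and LeCun [3] introduced learned ISTA. Chen et al. [4] and Liu et al. [5] proved linear convergence for $k<(1+1/\mu)/2$. Hybrid ISTA [1] and the safeguards of Heaton et al. [6] admit arbitrary learned updates and preserve a guarantee of the underlying classical method. They do not enlarge the class of provably recoverable signals.

### 2.2 Recovery With Denoisers

Plug-and-play methods have convergence and recovery guarantees under Lipschitz-type conditions on the denoiser [7], [8]. Wolf et al. [9] treat posterior-mean denoisers and their network approximations.

Metzler et al. [10] proposed keeping the input error of the denoiser Gaussian by approximate message passing, and we pursue the same aim. Their prediction was proved asymptotically for Lipschitz denoisers with Gaussian [11] or rotationally invariant [12] matrices. For general matrices, Bendel et al. [13] whiten the covariance of the input by adding colored noise. Their convergence theorem assumes that the output error of the denoiser is itself white and Gaussian.

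### 2.3 Recovery With Diffusion Priors

Posterior sampling uses a nearly optimal number of Gaussian measurements for any prior [14], but it is computationally intractable in general [15]. Efficient guarantees are known for locally log-concave priors with a warm start [16]. They are also known for Bernoulli–Gaussian priors with several structured designs [17].

### 2.4 Random Modulation and Simulation of Experiments

Krahmer and Ward [18] showed that a restricted isometry with random column signs embeds finite point sets. Oymak et al. [19] extended this to general sets. These results preserve the geometry of a signal class, but they give no decoder when the class is accessible only through a black-box denoiser. Our Corollary 1 is an algorithmic counterpart to them. Theorem 1 is a comparison of experiments in the sense of Le Cam [22], similar in purpose to the reductions of Brennan et al. [23].

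Several of our tools are known:

- Proposition 1 is a duality argument of the kind used in [24].
- Lemma 1 uses the location of the zeros of the truncated exponential series [25].
- Lemma 2 uses Poisson rejection sampling [26], [27].
- Expansion over paths by Gaussian integration by parts is familiar from [28].
- Splitting one Gaussian sample into several is standard [29].
- Our schedule for reusing masks resembles the recursion in [30].

The new ingredient is Lemma 4, which turns the cancellation of traces into independence in total variation.

## 3 Gaussianized ISTA: An ISTA Step With White Gaussian Error

Throughout, $N\ge2$, and $\|\cdot\|$ denotes the Euclidean or the operator norm. We write $\mathrm{TV}$ for the total variation distance between laws. The signal and the noise vectors in Eq. (3) are fixed. Probabilities refer to the masks and to the internal randomness of the algorithm.

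**Definition 1 ([4], [5]).** The generalized mutual coherence of $A$ is
$$
\mu(A)=\min_{W:\;W_i^TA_i=1\ \forall i}\ \max_{i\ne j}|W_i^TA_j|,
$$
where the subscripts denote columns.

A minimizer can be found by linear programming. The coherence is small for every matrix that is good for sparse recovery.

**Proposition 1.** Let $d\ge1$ be an integer. Suppose that some map $\Delta$ satisfies
$$
\|\Delta(Ax)-x\|\le \frac{C_A}{\sqrt d}\min_{\|u\|_0\le d}\|x-u\|_1\qquad\text{for all }x\in\mathbb R^N.\tag{4}
$$
Then $\mu(A)\le C_A/\sqrt d$.

*Proof.* See Appendix A.1.

For example, $\ell_1$ minimization satisfies Eq. (4) when the restricted isometry constant of order $2d$ is below $\sqrt2-1$, with $C_A$ depending only on that constant [31]. Random partial Fourier matrices with $d\operatorname{polylog}N$ rows have this property with high probability [32].

Fix any $W$ for which $G=W^TA$ has unit diagonal. Given an estimate $\hat x$ with error $e=x^*-\hat x$, we back-project the residuals:
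$$
\eta^l=W^T\big(b^l-A(\xi^l\odot\hat x)\big)=G(\xi^l\odot e)+\omega^l,\qquad \omega^l=W^T\varepsilon^l .
$$
The masks are used in *groups* of $L$. Within a group, let $\xi_i,\eta_i,\omega_i\in\mathbb R^L$ collect the $i$th entries of the $L$ corresponding vectors. Then
$$
\eta_i=\sum_jG_{ij}e_j\,\xi_j+\omega_i.\tag{5}
$$
We say that $\kappa>0$ *bounds the interference at $\hat x$* if
$$
\sum_{j\ne i}G_{ij}^2e_j^2\le\kappa^2\quad\text{and}\quad|\omega_i^l|\le\kappa\qquad\text{for all }i,l.\tag{6}
$$
In particular, suppose that $|G_{ij}|\le\mu$ for $i\ne j$, that $\|e\|\le r$, and that $\|\omega^l\|_\infty\le\sigma$. Then we may take $\kappa=\mu r+\sigma$.

For any $L\times L$ matrix $H$ with $\operatorname{tr}H=1$, the statistic $\xi_i^TH\eta_i$ is an unbiased estimate of $e_i$. The usual gradient step corresponds to $H=I/L$. The estimates for different coordinates are dependent, because interference travels around cycles $i_1\to i_2\to\dots\to i_k\to i_1$. Such a cycle contributes a factor $\operatorname{tr}H^k$. We choose $H$ to remove all short cycles.

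**Lemma 1.** For every $L\ge2$ there is a real block-diagonal $L\times L$ matrix $H$, with blocks of size at most two, such that
$$
\|H\|\le5/L,\qquad\operatorname{tr}H=1,\qquad\operatorname{tr}H^k=0\quad(2\le k\le L).
$$

*Proof.* See Appendix A.2.

We round the estimates to random signs and then convert the signs into Gaussian variables.

**Lemma 2.** There are an absolute integer $C_0$ and a randomized procedure with the following property. Given $C_0m$ independent signs with a common unknown mean $p$, it returns a number whose law is within $2e^{-m}$ of $\mathcal N(p,1/m)$ in total variation.

*Proof.* See Appendix A.3.

Let $C_1=5\cdot10^4$, and let $\varphi$ denote clipping to $[-\frac12,\frac12]$. The **Gaussianized ISTA step** $z=\Gamma(\hat x,\kappa)$ uses $1+C_0m$ groups, which is $R=L(1+C_0m)$ masks in all. It has three stages.

1. *Shrinkage.* With the first group and the residuals at $\hat x$, set
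$$
v_i=\hat x_i+\mathcal S_{100\kappa}\big(\xi_i^T\eta_i/\|\xi_i\|^2\big).
$$
2. *Rounding.* With each remaining group and the residuals at $v$, draw conditionally independent signs $y_1,\dots,y_N$ with means $\varphi(\xi_i^TH\eta_i/\theta)$, where $\theta=C_1\kappa$.
3. *Conversion.* Apply Lemma 2 to the $C_0m$ signs of coordinate $i$, and call the result $\zeta_i$. Return $z=v+\theta\zeta$.

The first stage flattens the error without enlarging any of its entries.

**Lemma 3.** Under Eq. (6), with probability at least $1-2Ne^{-2L}$,
$$
|x_i^*-v_i|\le\min\{|e_i|,\,200\kappa\}\qquad\text{for all }i.
$$

*Proof.* See Appendix A.4.

The next lemma shows that the second stage removes the interference from the joint law of all $N$ signs. It needs only a bound on row norms.

**Lemma 4.** Let every row of $c\in\mathbb R^{N\times N}$ have norm at most $1/200$, and let $\omega_i\in\mathbb R^L$ satisfy $\|\omega_i\|_\infty\le1/200$. For independent $\xi_i\sim\mathcal N(0,I_L)$, put
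$$
\eta_i=\sum_jc_{ij}\xi_j+\omega_i,\qquad T_i=\xi_i^TH\eta_i .
$$
Given $\xi$, let $y_1,\dots,y_N$ be independent signs with means $\varphi(T_i)$. Then the law of $y$ is within $2N^3e^{-2L}$, in total variation, of the law of independent signs with means $c_{11},\dots,c_{NN}$.

*Proof.* See Appendix A.5.

Together these lemmas give the first main result.

**Theorem 1 (Gaussianization).** Let $A$ and $W$ be any matrices for which $W^TA$ has unit diagonal, and let $m\ge L\ge2$. If $\kappa$ bounds the interference at a fixed estimate $\hat x$, then
$$
\mathrm{TV}\Big(\Gamma(\hat x,\kappa),\ \mathcal N(x^*,\tau^2I_N)\Big)\le RN^3e^{-L},\qquad\tau=\frac{C_1\kappa}{\sqrt m}.\tag{7}
$$

*Proof.* See Appendix A.6.

Averaging $R$ ordinary back-projections leaves interference of order $\kappa/\sqrt R$ in each coordinate. Theorem 1 gives $\tau=O(\kappa\sqrt{L/R})$, so Gaussianity costs only a logarithmic factor in variance. The measurement noise need not be Gaussian or centered.

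The Gaussian law in Eq. (7) does not depend on $\hat x$. The next section uses this fact to recycle masks.

## 4 GHISTA: Hybrid Algorithm of Gaussianized ISTA and Free-Form DNNs

### 4.1 The Algorithm and Its Convergence

From now on, $\mu>0$ bounds the off-diagonal entries of $G$ in absolute value, and $\sigma$ bounds every $\|\omega^l\|_\infty$. We are also given $r_0>0$ with $\|x^*\|\le r_0$. A free-form DNN is any measurable map $\mathcal D(z,s)$ into $\mathbb R^N$, where $s$ is a noise level.

Fix a depth $K$, a rate $q\in(0,\frac12]$, an integer $L\ge2$, and numbers $d\ge1$ and $\rho\ge0$. Put
$$
m=\Big\lceil\max\big\{L,\ 40C_1^2\mu^2L(d+L)/q^2\big\}\Big\rceil .\tag{8}
$$
For $n=1,\dots,K$ define the deterministic schedule
$$
\kappa_n=\mu r_{n-1}+\sigma,\qquad\tau_n=\frac{C_1\kappa_n}{\sqrt m},\qquad s_n=\sqrt{L+1}\,\tau_n,\qquad r_n=\frac{q\kappa_n}{\mu}+2\rho.\tag{9}
$$

We acquire $\lceil\log_2(K+1)\rceil$ *blocks* of $R$ masks each. Layer $n$ uses block $t+1$, where $2^t$ is the largest power of two dividing $n$. The blocks are thus used in the order $1,2,1,3,1,2,1,4,\dots$

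Gaussianized hybrid ISTA (GHISTA) starts from $x^0=0$. Layer $n$ draws fresh standard Gaussian vectors $g^0,\dots,g^L$ with average $\bar g$ and computes
$$
\begin{aligned}
z^n&=\Gamma(x^{n-1},\kappa_n),\\
z^{n,j}&=z^n+s_n(g^j-\bar g), &&0\le j\le L,\\
u^{n,j}&=\mathcal D(z^{n,j},s_n),\qquad w^{n,j}=\mathcal S_{s_n\sqrt{2\log N}}(z^{n,j}), &&1\le j\le L,\\
x^n&=\text{the vector among the }u^{n,j}\text{ and }w^{n,j}\text{ that is nearest to }z^{n,0}.
\end{aligned}\tag{10}
$$
The last line plays the role of the balancing parameter in Eq. (2). It chooses between the network and soft thresholding.

We assume only that one of the two denoises the signal at hand.

**Assumption 1.** Let $g\sim\mathcal N(0,I_N)$. For each $s\in\{s_1,\dots,s_K\}$,
$$
\min\Big\{\mathbb E\|\mathcal D(x^*+sg,s)-x^*\|^2,\ \ \mathbb E\|\mathcal S_{s\sqrt{2\log N}}(x^*+sg)-x^*\|^2\Big\}\le ds^2+\rho^2 .
$$

The projection onto a $d$-dimensional subspace at distance $\rho$ from $x^*$ has exactly this error. Thus $d$ is the dimension of the signal as seen by the denoiser, and $\rho$ is its modeling error.

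**Theorem 2 (Convergence of GHISTA).** Let Assumption 1 hold, and put $\delta=2RN^3e^{-L}$. For each $n\le K$, with probability at least $1-n\delta$,
$$
\|x^n-x^*\|\le q^nr_0+\frac{2q\sigma}{\mu}+4\rho.\tag{11}
$$
Moreover, $\mathrm{TV}\big(z^n,\mathcal N(x^*,\tau_n^2I)\big)\le n\delta$.

*Proof.* See Appendix B.1.

Suppose that $\mu=O(1)$ and $d\le N$. Some $L=O(\log(NK/(q\beta)))$ then gives $K^2\delta\le\beta$, so Eq. (11) holds at all layers together with probability at least $1-\beta$. The total number of masks is
$$
O\Big(L^2\big(1+\mu^2(d+L)/q^2\big)\log(K+1)\Big).\tag{12}
$$
Each layer costs $R$ products with each of $A$ and $W^T$, $L$ evaluations of the network, and $O(RN)$ further arithmetic and sampling operations.

### 4.2 Trained and Untrained Networks

By Proposition 1 we may take $\mu=C_A/\sqrt d$ in Theorem 2. With $q=\frac12$, Eqs. (11) and (12) give the statement in the title.

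**Corollary 1.** Suppose $A$ satisfies Eq. (4) with a constant $C_A$, and the measurements are noiseless. Let $L=O(\log(NK/\beta))$ be as above, with $L\le d\le N$. For every network and signal satisfying Assumption 1, GHISTA uses $O(L^2\log(K+1))$ masks and achieves
$$
\|x^n-x^*\|\le2^{-n}r_0+4\rho\qquad\text{for all }n\le K
$$
with probability at least $1-\beta$.

For instance, when $\rho=0$, $O(\log^3N)$ masks give accuracy $2^{-N}r_0$ with probability $1-1/N$. If $A$ has $d\operatorname{polylog}N$ rows, the total number of measurements is $d\operatorname{polylog}N$. A $d$-dimensional subspace already requires order $d$ measurements.

The sparse guarantee survives however poor the network is. Donoho and Johnstone [33, Theorem 1] proved that
$$
\mathbb E\|\mathcal S_{s\sqrt{2\log N}}(x+sg)-x\|^2\le(2\log N+1)\Big(s^2+\sum_i\min\{x_i^2,s^2\}\Big).
$$
Hence every $k$-sparse signal with $(k+1)(2\log N+1)\le d$ satisfies Assumption 1, whatever $\mathcal D$ may be. With polylogarithmically many masks, the admissible sparsity is therefore of order $\mu^{-2}/\log N$.

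### 4.3 Arbitrary Sensing Operators

Small coherence is sufficient for Gaussianization, but it is not necessary. An obvious necessary condition is that each coordinate can be estimated. We now show that this condition is also sufficient.

**Definition 2.** A random matrix $\Phi$ with $N$ columns *resolves coordinates to accuracy $\alpha$* if some possibly randomized estimator $\Delta$ satisfies
$$
\mathbb P\big(|\Delta(\Phi,\Phi x)_i-x_i|>\alpha\big)\le1/50\qquad\text{for each }i\text{ and each }\|x\|\le1 .
$$

The estimator may be nonlinear and computationally unbounded.

**Theorem 3 (Coordinate Estimation Implies Gaussianization).** Let $\Phi$ resolve coordinates to accuracy $\alpha\in(0,\frac16]$, and let $0<\beta\le1/100$. For some $L=O(\log(N/\beta))$, take $L$ independent copies of $\Phi$ and observe each without noise through $O(L^2)$ Gaussian masks. From these data one can generate a vector $z$ such that, for every $\|x\|\le1$,
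$$
\mathrm{TV}\big(z,\ \mathcal N(x,(\alpha/3)^2I)\big)\le\beta.\tag{13}
$$

*Proof.* See Appendix B.2.

Now fix any matrix $A$, and allow the masks in Eq. (3) to have any joint distribution. Let $R_{\rm est}(A,\alpha)$ be the least number of masks for which the noiseless measurements resolve coordinates to accuracy $\alpha$. Let $R_{\rm Gauss}(A,\alpha,\beta)$ be the least number for which Eq. (13) can be achieved.

**Corollary 2.** There is an absolute constant $C$ such that, for every matrix $A$ and all $\alpha,\beta$ as in Theorem 3,
$$
R_{\rm est}(A,\alpha)\le R_{\rm Gauss}(A,\alpha,\beta)\le C\log^3(N/\beta)\,R_{\rm est}(A,\alpha).
$$

*Proof.* See Appendix B.3.

## 5 Discussion

### 5.1 Flexibility: What the Network May Be

The network may be discontinuous, and it may behave arbitrarily on inputs that are unlikely under Gaussian noise. It may be trained with knowledge of $A$ and $W$. It must not depend on the realized masks.

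The total variation bound in Theorem 2 transfers more than squared error. Any procedure applied to $z^n$ has the same output distribution as in a Gaussian denoising experiment, up to $n\delta$. Thus a confidence set or a perceptual score validated for denoising remains valid for the inverse problem.

### 5.2 Convergence: Comparison With Hybrid ISTA

The bound for Eq. (2) in [1] is deterministic and uses one unmasked measurement vector. Theorem 2 covers any signal that the network can denoise, and its parameters follow the explicit schedule (9).

In exchange, Theorem 2 holds with high probability for each fixed signal and noise. It does not cover an adversary who sees the masks. The schedule requires the bounds $r_0$, $\sigma$, $d$ and $\rho$. The absolute constants are large and have not been optimized, and we report no experiments.

### 5.3 Generality: Other Masks and Matrices

If $A=W$ is a single row of ones, then $\mu=1$ and Eq. (3) describes an ordinary i.i.d. Gaussian sensing matrix. That case therefore needs no separate modulation. Complex matrices are handled by stacking their real and imaginary parts.

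Binary modulators can display a Gaussian mask one bit plane at a time.

**Proposition 2.** Suppose that $\mu\ge1/N$ and $L\ge\log N$. Each Gaussian mask in Theorem 2 can be replaced by $O(L)$ masks with entries $\pm1$. The conclusions then hold with $2\sqrt L\,\sigma$ in place of $\sigma$ and $2\delta$ in place of $\delta$.

*Proof.* See Appendix B.4.

We do not know whether a single mask suffices in Corollary 1.

## 6 Conclusion

A few random masks turn an ISTA step into a source of white Gaussian observations of the unknown signal. A free-form DNN can then be used at exactly the task on which its accuracy is measured. That accuracy yields linear convergence for every matrix that supports stable sparse recovery, while soft thresholding protects sparse signals against a poor network. For arbitrary sensing operators, the only obstruction to producing such observations, up to logarithmic factors, is the inability to estimate a single coordinate.

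## Appendix A: Proofs for Gaussianized ISTA

We use two standard bounds for $g\sim\mathcal N(0,I_L)$:
$$
\mathbb P(\|g\|\ge4\sqrt L)\le e^{-9L/2},\qquad\mathbb P(\|g\|\le\sqrt L/16)\le(e/256)^{L/2}\le e^{-2L}.\tag{14}
$$
We write $\mathbf 1_i$ for the $i$th standard basis vector.

### A.1 Proof of Proposition 1

Fix $i$. For $h\in\ker A$, write $h=h_i\mathbf 1_i+h'$. The vectors $h_i\mathbf 1_i$ and $-h'$ have the same image under $A$. Eq. (4) applied to the first gives $\Delta(-Ah')=h_i\mathbf 1_i$. Applied to the second, it gives
$$
|h_i|\le\|h\|\le C_Ad^{-1/2}\|h'\|_1 .
$$
So $h'\mapsto-h_i$ is a well-defined linear functional of norm at most $C_Ad^{-1/2}$ on a subspace of $(\mathbb R^{N-1},\|\cdot\|_1)$. By the Hahn–Banach theorem, it is represented by a vector $(\gamma_j)_{j\ne i}$ with $|\gamma_j|\le C_Ad^{-1/2}$.

Set $\gamma_i=1$. Then $\gamma$ is orthogonal to $\ker A$, so $\gamma=A^TW_i$ for some $W_i$. These columns form the required matrix $W$. ∎

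### A.2 Proof of Lemma 1

Factor the truncated exponential series as
$$
E(t)=\sum_{k=0}^L\frac{t^k}{k!}=\prod_{l=1}^L(1+\lambda_lt).
$$
For complex $t$ with $|t|\le L/5$,
$$
|e^t-E(t)|\le\frac{|t|^{L+1}e^{|t|}}{(L+1)!}\le(e/5)^{L+1}e^{L/5}<e^{-L/5}\le|e^t|,
$$
because $e^{7/5}<5$. Thus $E$ has no zero in this disc, and $|\lambda_l|\le5/L$.

Near zero we have $\log E(t)=t+O(t^{L+1})$. We also have
$$
\log E(t)=\sum_{k\ge1}\frac{(-1)^{k-1}t^k}{k}\sum_l\lambda_l^k .
$$
Comparing coefficients gives $\sum_l\lambda_l=1$ and $\sum_l\lambda_l^k=0$ for $2\le k\le L$.

Give $H$ a $1\times1$ block for each real $\lambda_l$, and a block $\begin{pmatrix}a&-b\\b&a\end{pmatrix}$ for each conjugate pair $a\pm b\mathrm i$. Then $H$ is real and normal, with eigenvalues $\lambda_l$. ∎

### A.3 Proof of Lemma 2

First suppose that the supply of signs is unlimited. A *trial* proceeds as follows.

1. Draw $Z$ with density proportional to $e^{-t^2/2+|t|}$.
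2. Draw $P\sim\mathrm{Poisson}(2|Z|)$ and read $P$ new signs.
3. Accept $Z$ if all of them equal $\operatorname{sgn}Z$.

Given $Z=t$, the acceptance probability is
$$
\mathbb E\Big[\Big(\frac{1+p\operatorname{sgn}t}{2}\Big)^{P}\Big]=e^{-|t|+pt}.
$$
An accepted value thus has density proportional to $e^{-t^2/2+pt}$, so its law is exactly $\mathcal N(p,1)$. The trials are i.i.d. Hence the average of the first $m$ accepted values has law $\mathcal N(p,1/m)$.

A trial is accepted with probability $e^{p^2/2}/\mathbb Ee^{|g|}\ge1/3$, where $g\sim\mathcal N(0,1)$. By Hoeffding's inequality, $12m$ trials give fewer than $m$ acceptances with probability at most $e^{-m}$.

The quantity $\mathbb Ee^P=\mathbb Ee^{2(e-1)|Z|}$ is a finite absolute constant. Choose $C_0\ge1+12\log\mathbb Ee^P$. By Markov's inequality, $12m$ trials need more than $C_0m$ signs with probability at most $e^{-m}$.

The procedure returns $0$ if either limit is exceeded, and otherwise returns the average. ∎

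### A.4 Proof of Lemma 3

Put $\eta_i'=\eta_i-e_i\xi_i$. By Eqs. (5) and (6), $\eta_i'-\omega_i$ is a centered isotropic Gaussian vector whose entries have variance at most $\kappa^2$. By Eq. (14), outside an event of probability $2Ne^{-2L}$,
$$
\|\eta_i'\|\le5\kappa\sqrt L\quad\text{and}\quad\|\xi_i\|\ge\sqrt L/16\qquad\text{for all }i.
$$
Then
$$
\big|\xi_i^T\eta_i/\|\xi_i\|^2-e_i\big|\le\|\eta_i'\|/\|\xi_i\|\le80\kappa.\tag{15}
$$
If $|t-e_i|\le\lambda$, then $\mathcal S_\lambda(t)$ lies between $0$ and $e_i$ and is within $2\lambda$ of $e_i$. Taking $\lambda=100\kappa$ proves the lemma. ∎

### A.5 Proof of Lemma 4

**1) Reduction to one sign.** Replace the signs by independent ones, one at a time, starting from the last. This bounds the total variation distance by
$$
\frac12\sum_{j=1}^N\ \max_f\big|\mathbb E[(y_j-c_{jj})f(y_1,\dots,y_{j-1})]\big|,\tag{16}
$$
where $f$ ranges over the functions $\{\pm1\}^{j-1}\to[-1,1]$. Fix $j$ and $f$.

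Let $F$ be the multilinear extension of $f$, and let $p_i=\varphi(T_i)$. For $S\subseteq\{1,\dots,j-1\}$, define the random variable
$$
F_S=(\partial_SF)(p_1,\dots,p_{j-1}).
$$
The expectation in Eq. (16) equals $\mathbb E[(p_j-c_{jj})F_\emptyset]$.

We need two facts. First, by multilinearity, $F_S$ depends only on the $T_i$ with $i<j$ and $i\notin S$. For these $i$,
$$
\partial F_S/\partial T_i=F_{S\cup\{i\}}\,\mathbb 1\{|T_i|<1/2\}\qquad\text{almost everywhere}.\tag{17}
$$
Second, Taylor's formula gives $f(y)=\sum_SF_S\prod_{i\in S}(y_i-p_i)$. Given $\xi$, these products are orthogonal, so $\sum_SF_S^2\prod_{i\in S}(1-p_i^2)\le1$. Since $|p_i|\le\frac12$, for every value of $\xi$ we have
$$
\sum_{|S|=k}F_S^2\le(4/3)^k.\tag{18}
$$

**2) Expansion over paths.** Let $\mathcal P_k$ be the set of sequences $\gamma=(i_0,\dots,i_k)$ in which $i_0=j$ and $i_1,\dots,i_k$ are distinct elements of $\{1,\dots,j-1\}$. Write
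$$
c_\gamma=\prod_{t=1}^kc_{i_ti_{t-1}},\qquad F_\gamma=F_{\{i_1,\dots,i_k\}},\qquad X_\gamma=c_\gamma F_\gamma\,\xi_{i_k}^TH^{k+1}\eta_j .
$$
Define
$$
I_k=\sum_{\gamma\in\mathcal P_k}\mathbb EX_\gamma,\qquad J_k=\sum_{\gamma\in\mathcal P_k}\mathbb E\big[X_\gamma\mathbb 1\{|T_{i_k}|\ge1/2\}\big].
$$
In particular, $I_0=\mathbb E[T_jF_\emptyset]$.

Apply Gaussian integration by parts,
$$
\mathbb E[\xi_{i_k}^TV]=\mathbb E[\operatorname{div}_{\xi_{i_k}}V],
$$
to $V=F_\gamma H^{k+1}\eta_j$. This is valid because $V$ is locally Lipschitz, and $V$ and its gradient grow polynomially. Each $T_i$ is a polynomial in $\xi$ with no constant term, so the sets $\{|T_i|=\frac12\}$ are null and Eq. (17) may be used in the chain rule.

Differentiating $\eta_j$ produces the term $c_{ji_k}\operatorname{tr}(H^{k+1})F_\gamma$. Every $T_i$ on which $F_\gamma$ depends has $i\ne i_k$, so $\nabla_{\xi_{i_k}}T_i=c_{ii_k}H^T\xi_i$. Differentiating $F_\gamma$ therefore produces
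$$
\sum_{i<j,\ i\notin\gamma}c_{ii_k}\,F_{(\gamma,i)}\,\mathbb 1\{|T_i|<1/2\}\ \xi_i^TH^{k+2}\eta_j ,
$$
where $(\gamma,i)$ is the path $\gamma$ extended by $i$. Multiplying by $c_\gamma$ and summing over $\gamma$ gives
$$
I_k=\operatorname{tr}(H^{k+1})\sum_{\gamma\in\mathcal P_k}c_\gamma c_{ji_k}\,\mathbb EF_\gamma+I_{k+1}-J_{k+1}.
$$
By Lemma 1, the first term equals $c_{jj}\mathbb EF_\emptyset$ for $k=0$ and vanishes for $1\le k\le L-1$. Hence
$$
\mathbb E[(T_j-c_{jj})F_\emptyset]=I_L-\sum_{k=1}^LJ_k.\tag{19}
$$

**3) The remainder.** To bound $\sum_\gamma c_\gamma^2$, drop all constraints on the indices and sum over $i_0,i_1,\dots,i_k$ in that order. Each of the first $k$ sums is a squared row norm of $c$. Thus
$$
\sum_{\gamma\in\mathcal P_k}c_\gamma^2\le N\cdot200^{-2k}.
$$
By Eq. (18), for $k\le L$,
$$
\sum_{\gamma\in\mathcal P_k}F_\gamma^2\le k!\,(4/3)^k\le(4L/3)^k .
$$
Put $Y=\|H\|\,\|\eta_j\|\max_i\|\xi_i\|$. The Cauchy–Schwarz inequality gives, pointwise,
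$$
\sum_{\gamma\in\mathcal P_k}|X_\gamma|\le Y\sqrt N\Big(\frac5L\cdot\frac1{200}\cdot\sqrt{\frac{4L}3}\Big)^k\le Y\sqrt N\,32^{-k}.\tag{20}
$$

The $L^4$ norm of $\max_i\|\xi_i\|$ is at most $(3N)^{1/4}\sqrt L$. That of $\|\eta_j\|$ is at most $(1+3^{1/4})\sqrt L/200$. Hence $\mathbb EY^2\le N$.

Let $\mathcal B=\{\max_i|T_i|\ge\frac12\}$. If $\|\xi_i\|<4\sqrt L$ and $\|\eta_i\|\le5\sqrt L/200$, then $|T_i|<\frac12$. So Eq. (14) gives $\mathbb P(\mathcal B)\le2Ne^{-9L/2}$.

Finally, $|p_j-T_j|\le Y\mathbb 1_{\mathcal B}$ and $|F_\emptyset|\le1$. Combining these bounds with Eqs. (19) and (20),
$$
\big|\mathbb E[(p_j-c_{jj})F_\emptyset]\big|\le N\,32^{-L}+2N\sqrt{\mathbb P(\mathcal B)}\le4N^2e^{-2L}.
$$
Substituting this into Eq. (16) proves the lemma. ∎

### A.6 Proof of Theorem 1

Condition on a first group for which the conclusion of Lemma 3 holds, and put $e'=x^*-v$. Then
$$
\sum_jG_{ij}^2e_j'^2\le(200\kappa)^2+\kappa^2\le(\theta/200)^2 .
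$$
So Lemma 4 applies to each remaining group, with $c_{ij}=G_{ij}e_j'/\theta$ and with $\omega_i/\theta$ in place of $\omega_i$.

These groups are independent. At a cost of $2C_0mN^3e^{-2L}$ in total variation, we may therefore assume that all signs are independent, and that those of coordinate $i$ have mean $e_i'/\theta$.

By Lemma 2, at a further cost of $2Ne^{-m}$, we may assume that $\zeta\sim\mathcal N(e'/\theta,I/m)$. Then $z=v+\theta\zeta$ has law $\mathcal N(x^*,\tau^2I)$, whatever the value of $v$.

Adding the failure probability in Lemma 3, the total error is at most
$$
2(1+C_0m)N^3e^{-2L}+2Ne^{-m}\le RN^3e^{-L}.\qquad∎
$$

## Appendix B: Proofs for GHISTA

### B.1 Proof of Theorem 2

Put $\delta_2=2e^{-L}$ and $\delta_1=\delta-\delta_2$. Then $\delta_1\ge RN^3e^{-L}$. Write $\pi_n=\mathcal N(x^*,\tau_n^2I)$, and call $x^n$ *accurate* if $\|x^n-x^*\|\le r_n$.

By Eq. (9) and $q\le\frac12$, the radius $r_n$ is at most the right side of Eq. (11). By Theorem 1, a fixed accurate $x^{n-1}$ gives $\mathrm{TV}(z^n,\pi_n)\le\delta_1$.

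**1) One layer with an exactly Gaussian input.** We show that if $z^n\sim\pi_n$, then $x^n$ is accurate with probability at least $1-\delta_2$. Write $s=s_n$.

The average $\bar g$ is independent of the differences $g^j-\bar g$, and $s\bar g$ has the same law as $z^n-x^*$. So $z^{n,0},\dots,z^{n,L}$ are i.i.d. with law $\mathcal N(x^*,s^2I)$.

Let $u_*$ be the candidate in Eq. (10) that is nearest to $x^*$. Apply Assumption 1 and Markov's inequality to each of the $L$ independent inputs. With probability at least $1-4^{-L}$,
$$
\|u_*-x^*\|\le2s\sqrt d+2\rho .
$$

Write $z^{n,0}=x^*+sg$, where $g$ is independent of the candidates. With probability at least $1-2Le^{-2L}\ge1-e^{-L}$, every candidate $u$ satisfies
$$
\langle g,u-u_*\rangle\le2\sqrt L\,\|u-u_*\| .
$$
Since $\|x^n-z^{n,0}\|\le\|u_*-z^{n,0}\|$, we then have
$$
\|x^n-x^*\|^2-\|u_*-x^*\|^2\le2s\langle g,x^n-u_*\rangle\le4s\sqrt L\,\big(\|x^n-x^*\|+\|u_*-x^*\|\big).
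$$
Therefore $\|x^n-x^*\|\le\|u_*-x^*\|+4s\sqrt L$. By Eqs. (8) and (9),
$$
\|x^n-x^*\|\le(2\sqrt d+4\sqrt L)s+2\rho\le C_1\kappa_n\sqrt{\frac{40L(d+L)}{m}}+2\rho\le r_n .
$$

**2) Reuse of the masks.** We prove the following claim by induction on $B\ge0$.

*Claim.* Let $n_0$ be a multiple of $2^B$, and start the algorithm from any fixed accurate $x^{n_0}$. For $0\le t<2^B$ with $n_0+t\le K$, the iterate $x^{n_0+t}$ is accurate with probability at least $1-t\delta$. If $t\ge1$, then also $\mathrm{TV}(z^{n_0+t},\pi_{n_0+t})\le t\delta$.

Note that the layers in the claim use only blocks $1,\dots,B$. The case $B=0$ is trivial. Assume the claim for $B$, and let $n_0$ be a multiple of $2^{B+1}$. The values $t<2^B$ are covered by the induction hypothesis.

Layer $n_1=n_0+2^B$ uses block $B+1$. Condition on blocks $1,\dots,B$ and on the internal randomness of the earlier layers. This fixes $x^{n_1-1}$ and leaves the law of block $B+1$ unchanged.

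The iterate $x^{n_1-1}$ is accurate with probability at least $1-(2^B-1)\delta$. Whenever it is, the conditional law of $z^{n_1}$ is within $\delta_1$ of $\pi_{n_1}$, and $\pi_{n_1}$ does not depend on the conditioning. Hence the joint law of $z^{n_1}$ and blocks $1,\dots,B$ is within $(2^B-1)\delta+\delta_1$ of the product of $\pi_{n_1}$ with the law of those blocks.

Under this product law, $x^{n_1}$ is independent of blocks $1,\dots,B$. By step 1, it is accurate with probability at least $1-\delta_2$. The next $2^B-1$ layers use only these blocks. We may therefore condition on $x^{n_1}$ and apply the induction hypothesis starting from $n_1$.

For $2^B\le t<2^{B+1}$, the errors in either assertion add up to at most
$$
(2^B-1)\delta+\delta_1+\delta_2+(t-2^B)\delta=t\delta .
$$
This proves the claim. Taking $n_0=0$ and $2^B>K$ proves the theorem. ∎

### B.2 Proof of Theorem 3

Put $a=3600\alpha^2$. We first obtain linear estimators from $\Delta$, then select good ones, and finally apply Theorem 1.

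**1) A linear estimator for a known interference profile.** Fix $i$ and a probability vector $(w_j)_{j\ne i}$. Define
$$
\Sigma=\sum_{j\ne i}w_j\Phi_j\Phi_j^T,\qquad V=\min\{u^T\Sigma u:\ u^T\Phi_i=1\},
$$
with $V=\infty$ if $\Phi_i=0$. We claim that $\mathbb P(V\ge a)\le1/8$.

Let $h$ be independent of $\Phi$, with $h_i=0$ and independent entries $h_j\sim\mathcal N(0,w_j/400)$. Then $\mathbb P(\|h\|>\frac12)\le1/100$. Outside this event, both $h$ and $h+3\alpha\mathbf 1_i$ lie in the unit ball. Comparing the $i$th entry of $\Delta$ with $3\alpha/2$ thus distinguishes these two signals. The two error probabilities of this test sum to at most $2(1/50+1/100)=0.06$.

Given $\Phi$, the two observations have laws $\mathcal N(0,\Sigma/400)$ and $\mathcal N(3\alpha\Phi_i,\Sigma/400)$. If $V\ge a$, then $\Phi_i$ lies in the range of $\Sigma$ and $\Phi_i^T\Sigma^+\Phi_i=1/V$. The Mahalanobis distance between the two laws is then $60\alpha/\sqrt V\le1$.

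By Pinsker's inequality, their total variation distance is at most $\frac12$ in that case. The conditional error probabilities then sum to at least $\frac12$. Hence $\mathbb P(V\ge a)\le0.12$, which proves the claim.

**2) Removing the knowledge of the profile.** A *rule* sees $\Phi$ and may use independent randomness. It either abstains or returns a vector $u$ with $u^T\Phi_i=1$. Its loss at $j\ne i$ is
$$
\ell_j=\mathbb P(\text{abstain})+\frac1{8a}\,\mathbb E\big[(u^T\Phi_j)^2\,\mathbb 1\{\text{no abstention}\}\big].
$$
Given $w$, consider the rule that returns the minimizer of least norm when $V<a$ and abstains otherwise. By step 1, it satisfies $\sum_jw_j\ell_j\le\frac14$. Its losses are finite if all $w_j$ are positive.

The finite loss vectors of rules form a convex set. Suppose this set misses the open convex set $\{\ell:\max_j\ell_j<\frac12\}$. Separation then gives a probability vector $w$ with $\sum_jw_j\ell_j\ge\frac12$ for all finite loss vectors.

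Apply the rule above to the mixture of $w$, with weight $\frac34$, and the uniform vector, with weight $\frac14$. Its losses are finite and satisfy $\sum_jw_j\ell_j\le\frac13$. This is a contradiction.

So some rule has $\ell_j<\frac12$ for all $j$. For this rule and every $\|x\|\le1$, Markov's inequality gives
$$
\mathbb P\Big(\text{no abstention and }\sum_{j\ne i}(u^T\Phi_j)^2x_j^2\le8a\Big)\ge\frac12.\tag{21}
$$

**3) Selection.** Take independent copies $\Phi^1,\dots,\Phi^L$, and apply the rule for each $i$ to each copy. When the rule returns a vector $u_i^t$ for copy $t$, put
$$
\kappa_{i,t}^2=\sum_{j\ne i}\big((u_i^t)^T\Phi_j^t\big)^2x_j^2 .
$$
By Eq. (21), with probability at least $1-N2^{-L}$, every $i$ has a copy with $\kappa_{i,t}^2\le8a$.

Observe all copies through one group of $L$ Gaussian masks. Project the vector $\big((u_i^t)^T\Phi^t(\xi^l\odot x)\big)_{l\le L}$ onto the orthogonal complement of $\xi_i$. This removes the term containing $x_i$. The squared norm of the projection is observable and has law $\kappa_{i,t}^2\chi^2_{L-1}$.

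With probability at least $1-2NLe^{-c_0L}$, for an absolute constant $c_0>0$, all these squared norms are within a factor of two of their means. For each $i$, select the copy with the smallest one. On both events, the selected copy has $\kappa_{i,t}^2\le32a$. If the rule abstains on all copies for some $i$, return $z=0$.

**4) Gaussianization.** Let $A$ be the stack of the $L$ copies. Let $W_i$ be the selected vector $u_i^t$, padded with zeros. Then $W^TA$ has unit diagonal. On the events of step 3, $\kappa=\sqrt{32a}$ bounds the interference at $\hat x=0$.

Condition on $(A,W)$ and apply Theorem 1 with fresh masks. Choose $m\ge L$, with $m=O(L)$, large enough that $\tau\le\alpha/3$. Add independent Gaussian noise to raise the level to exactly $\alpha/3$.

Each copy is observed through $L+R=O(L^2)$ masks. The total error is at most
$$
N2^{-L}+2NLe^{-c_0L}+RN^3e^{-L},
$$
which is at most $\beta$ for a suitable $L=O(\log(N/\beta))$. ∎

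### B.3 Proof of Corollary 2

If Eq. (13) holds, then $\mathbb P(|z_i-x_i|>\alpha)\le0.003+\beta\le1/50$. This proves the first inequality.

For the second, take masks $\psi^l$ that attain $R_{\rm est}$, and let $\Phi$ be the stack of the matrices $A\operatorname{diag}(\psi^l)$. Observing $\Phi$ through a mask $\xi$ is the same as observing $A$ through the $R_{\rm est}$ masks $\psi^l\odot\xi$. Theorem 3 uses $O(L^3)$ such observations. ∎

### B.4 Proof of Proposition 2

Draw the Gaussian masks as before, and put $\Lambda=2\sqrt L$. Outside an event of probability $2RNe^{-2L}$, all entries in a block lie in $[-\Lambda,\Lambda]$. Clip each mask to this range and truncate its signed binary expansion:
$$
\tilde\xi=\Lambda\sum_{t=1}^Q2^{-t}\psi^t,\qquad\psi^t\in\{\pm1\}^N .
$$
Measure through the masks $\psi^t$, and combine the residuals with the same weights. This yields $G(\tilde\xi\odot e)+\tilde\omega$, where $\tilde\omega$ is fixed and $\|\tilde\omega\|_\infty\le\Lambda\sigma$.

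Let $\|e\|\le r$ and $\kappa=\mu r+\Lambda\sigma$. When no entry is clipped, this vector differs from $G(\xi\odot e)+\tilde\omega$ in each coordinate by at most
$$
\Lambda2^{-Q}(1+\mu\sqrt N)r\le2N\Lambda2^{-Q}\kappa\le e^{-3L}\kappa
$$
for a suitable $Q=O(L)$.

The bound in Eq. (15) then stays below $100\kappa$, so the conclusion of Lemma 3 is unchanged. In the rounding stage, the probability of each sign changes by at most $e^{-2L}$. The error in Theorem 1 therefore grows by at most $3RNe^{-2L}\le RN^3e^{-L}$. The argument of Appendix B.1 now applies with $2\delta$ in place of $\delta$. ∎
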